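# A short convergence proof for a residual iterative scheme for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** La Cruz and Raydan proposed a residual method for $Ax=b$ with a Barzilai–Borwein steplength and a nonmonotone line search. Their main theorem asserts that, if a certain level set of the residual norm is bounded and the method does not stop, then the residuals satisfy $r_k^tAr_k\to0$. A short, self-contained proof is given, based on reading the line search test as a quadratic inequality in the steplength. It uses neither accumulation points nor the Mean Value Theorem. It also settles the case of vanishing Rayleigh quotients, which the original argument leaves incomplete. Convergence to the solution follows when the symmetric part of $A$ is positive or negative definite.

**Keywords:** Linear systems, residual methods, Barzilai–Borwein steplength, nonmonotone line search.

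## 1 Introduction

Consider the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ need not be symmetric and $b\in\mathbb R^n$.

Methods of Richardson type approach (1) by moving along the residual $r_k=b-Ax_k$. The variant of La Cruz and Raydan [9] takes its steplength from the Rayleigh quotient of the previous residual, following Barzilai and Borwein [2]. It is globalized by a line search with summable tolerances, of the kind used in [7, 11]. The main result of [9], Theorem 2.1 there, states that $r_k^tAr_k\to0$ along every infinite run, provided that a level set of the residual norm is bounded. The definite case is also the subject of the journal article [10]. Our comments on proofs refer to the report [9]; we have not examined the proofs in [10].

Residual methods for nonlinear systems [3, 7, 8, 12] safeguard the spectral coefficient, so that it stays bounded and away from zero. The algorithm of [9] has no such safeguard. When the symmetric part of $A$ is indefinite, the Rayleigh quotient may approach zero, and the first trial steplength is then unbounded. This is the difficulty in the theorem.

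In this note we prove the theorem for the unmodified algorithm, under the original hypothesis. Two of the ingredients are standard. One is the summation of the line search inequalities, as in [7, 9, 11]. The other is a lower bound on the accepted step, as usual for Armijo backtracking [1]; see [5, 6] for the complexity analysis of nonmonotone searches, and [12, Theorem 4.3] for explicit intervals of acceptable residual steps. The third ingredient, which we have not seen used for this algorithm, is that the same test forces the residual to move little when its Rayleigh quotient and the tolerance are small.

Section 2 contains the algorithm and the complete proof, which relies on no cited result. Section 3 compares it with the proof in [9].

## 2 General algorithm and convergence

We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm that it induces. Fix $\gamma\in(0,1)$, $0<\sigma_{min}<\sigma_{max}<1$, and positive numbers $\eta_k$ with $\eta=\sum_{k\ge0}\eta_k<\infty$. The following is Algorithm RA1 of [9], with its steps regrouped.

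**Algorithm 2.1.** Choose $x_0\in\mathbb R^n$ and $\alpha_0>0$. For $k=0,1,\dots$, with $r_k=b-Ax_k$:

**Step 1.** Stop if $r_k=0$. Otherwise compute $\beta_k=r_k^tAr_k/\|r_k\|^2$, and stop if $\beta_k=0$.

**Step 2.** Starting from $\lambda=1$, multiply $\lambda$ by arbitrary factors in $[\sigma_{min},\sigma_{max}]$ until

$$\|r_k-\operatorname{sgn}(\beta_k)(\lambda/\alpha_k)Ar_k\|^2\le\|r_k\|^2+\eta_k-\gamma\lambda^2\|r_k\|^2. \tag{2}$$

Call the accepted value $\lambda_k$.

**Step 3.** Put $x_{k+1}=x_k+\operatorname{sgn}(\beta_k)(\lambda_k/\alpha_k)r_k$ and $\alpha_{k+1}=|\beta_k|$.

Define

$$L=\max\{\alpha_0,\|A\|\},\qquad R=(\|r_0\|^2+\eta)^{1/2},\qquad \Phi_0=\{x:\|b-Ax\|\le R\}.$$

The set $\Phi_0$ is the level set of [9]. At every iteration that passes Step 1 we have $0<\alpha_k,\alpha_{k+1}\le L$, and we write

$$q_k=|r_k^tAr_k|=\alpha_{k+1}\|r_k\|^2 .$$

Expanding the square shows that, with $\tau=\lambda/\alpha_k$, the test (2) is equivalent to

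$$\tau^2\|Ar_k\|^2+\gamma\lambda^2\|r_k\|^2\le\eta_k+2\tau\alpha_{k+1}\|r_k\|^2. \tag{3}$$

We first bound the accepted step from below.

**Proposition 2.1.** *Step 2 ends after finitely many reductions, and $\lambda_k\ge\sigma_{min}\,\alpha_k\alpha_{k+1}/L^2$.*

*Proof.* Since $\gamma<1$ and $\lambda\le\tau L$, the left side of (3) is at most $2\tau^2L^2\|r_k\|^2$. Hence (3) holds whenever $\tau\le\alpha_{k+1}/L^2$, that is, whenever $\lambda\le\alpha_k\alpha_{k+1}/L^2$. This threshold lies in $(0,1]$, and $\sigma_{max}<1$, so the loop ends. The accepted value is either $1$ or at least $\sigma_{min}$ times a rejected value, and every rejected value exceeds the threshold. $\square$

**Proposition 2.2.** *If Algorithm 2.1 does not stop, then $\|r_k\|\le R$ for all $k$, and $\alpha_kq_k\to0$.*

*Proof.* For $\lambda=\lambda_k$, the left side of (2) is $\|r_{k+1}\|^2$. Summing over $k<m$ gives

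$$\|r_m\|^2+\gamma\sum_{k<m}\lambda_k^2\|r_k\|^2\le R^2 .$$

Thus $\|r_m\|\le R$ for all $m$, and $\lambda_k\|r_k\|\to0$. By Proposition 2.1,

$$\alpha_kq_k=\alpha_k\alpha_{k+1}\|r_k\|^2\le\frac{L^2R}{\sigma_{min}}\,\lambda_k\|r_k\|\to0. \qquad\square$$

The main theorem follows once the factor $\alpha_k$ is removed. We do this by showing that, for large $k$, a small $\alpha_k$ forces a small $q_k$.

**Theorem 2.1.** *Suppose that $\Phi_0$ is bounded. Then either Algorithm 2.1 stops at an index $i$ with $r_i=0$ or $\beta_i=0$, so that $r_i^tAr_i=0$, or it generates an infinite sequence with*

$$\lim_{k\to\infty}r_k^tAr_k=0 .$$

*Proof.* Suppose that the algorithm does not stop. By Proposition 2.2 all iterates lie in $\Phi_0$, whose diameter we call $D$. The accepted steplength $\tau=\lambda_k/\alpha_k$ satisfies $\tau\|Ar_k\|=\|r_{k+1}-r_k\|$ and $\tau\|r_k\|=\|x_{k+1}-x_k\|\le D$. Therefore (3) gives

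$$\|r_{k+1}-r_k\|^2\le\eta_k+2DR\,\alpha_{k+1}. \tag{4}$$

Apply the identity $u^tAu=v^tAv+(u-v)^tAu+v^tA(u-v)$ with $u=r_k$ and $v=r_{k-1}$. Together with (4), it yields, for $k\ge1$,

$$q_k\le q_{k-1}+2LR\,\|r_k-r_{k-1}\|\le R^2\alpha_k+2LR\sqrt{\eta_{k-1}+2DR\,\alpha_k}. \tag{5}$$

If $q_k\ge\varepsilon>0$ along some subsequence, then $\alpha_k\to0$ along it, by Proposition 2.2. Since $\eta_k\to0$, inequality (5) gives $q_k\to0$ along the same subsequence, a contradiction. $\square$

**Remark 2.1.** The statement in [9] names only the exit $r_i=0$. The exit $\beta_i=0$ belongs to the algorithm given there, and it can occur: for a nonsingular skew-symmetric $A$ and $r_0\ne0$, the set $\Phi_0$ is bounded and $\beta_0=0$. Listing this exit makes the statement precise. The hypothesis and the conclusion for infinite runs are exactly those of [9].

**Remark 2.2.** The boundedness of $\Phi_0$ was used only to bound $\|x_{k+1}-x_k\|$. The conclusion therefore holds for every run with bounded steps, even when $A$ is singular.

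The result for the definite case, Theorem 2.2 of [9], is an immediate consequence.

**Theorem 2.2.** *Suppose that $A_s=(A+A^t)/2$ is positive or negative definite. Then either Algorithm 2.1 stops at the solution of (1), or $r_k\to0$ and $x_k\to A^{-1}b$.*

*Proof.* There is $\mu>0$ such that $|v^tAv|\ge\mu\|v\|^2$ for all $v$. Hence $A$ is nonsingular, and $\Phi_0$ is bounded. Now apply Theorem 2.1, using $\mu\|r_k\|^2\le|r_k^tAr_k|$ and $x_k=A^{-1}(b-r_k)$. $\square$

When $A_s$ is positive definite, every $\beta_k$ is positive and Algorithm 2.1 coincides with Algorithm RA2 of [9]. That algorithm is therefore covered as well.

## 3 Comparison with the original proof

The theorem in [9] is preceded by six propositions. These include the descent property of the search direction, a lemma of Dennis and Moré [4], and the convergence of $\|r_k\|$. The proof then fixes an accumulation point, distinguishes cases according to the behavior of $\|r_k\|$, $\lambda_k$ and $\alpha_k$, applies the Mean Value Theorem to rejected steps, and passes to the limit in the search directions. Of all this, Section 2 retains only the summation of (2). The rest is replaced by using (3) twice: short steps pass the test, and accepted steps satisfy (4).

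One case in the original argument also needs more justification than it receives. When $\alpha_k\to0$ along the chosen subsequence, the conclusion is said there to follow from the definition of $\alpha_k$. But $\alpha_k=|\beta_{k-1}|$, so the definition gives $q_{k-1}\to0$, whereas $q_k\to0$ is required. Proposition 2.5 of [9] would bridge the two indices, since it asserts that the steps tend to zero. Its proof, however, takes $\|x_{k+1}-x_k\|$ to be $\lambda_k\|r_k\|$. The correct value is $(\lambda_k/\alpha_k)\|r_k\|$, and the missing factor is unbounded in precisely this case. Inequality (4) supplies the link between the two indices.

## 4 Conclusions

When $\Phi_0$ is bounded, the limit $r_k^tAr_k\to0$ along infinite runs of the residual algorithm follows from two elementary facts. The products $\alpha_kq_k$ tend to zero, and $q_k$ is small whenever $\alpha_k$ and $\eta_{k-1}$ are small. Both come directly from the line search test, and neither requires a safeguard on the Barzilai–Borwein steplength.
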